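# How Fast Can an Unbiased Estimator Finish? Optimal Completion Times for Nested Expectations on Independent Processors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Blanchet and Glynn compare particular unbiased and biased Monte Carlo estimators by their completion time, the expected running time of the slowest of $m$ processors. We ask how fast the best estimator of each kind is. We study nested expectations $\mathbb E\,g(\mathbb E[Y\mid X])$ with scalar $Y$, sub-Gaussian inner noise, and a bounded, suitably decaying density for $\mathbb E[Y\mid X]$. Cost is counted in simulator calls, and processors share neither samples nor random numbers.

For every nonconstant Lipschitz $g$, we prove a lower bound on the completion time of all unbiased algorithms. Under a mild condition on $g$ at infinity, an average of i.i.d. replications attains it up to a constant factor and an additive $O(\log 2m)$. For $g(x)=\max\{x,0\}$, root mean squared error $\epsilon$ and $m\asymp\epsilon^{-2}$, the unbiased optimum has order $\epsilon^{-1}/\sqrt{\log(1/\epsilon)}$, whereas the earlier analysis gives roughly $\epsilon^{-8/5}$. This optimum is unchanged for analytic densities, where the biased optimum is only $\log^2(1/\epsilon)/\log\log(1/\epsilon)$. The gap closes if the processors may share one random integer.

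## 1 Introduction

Independent copies of an unbiased estimator can be averaged to any accuracy, which makes such estimators attractive for parallel computing. Their running times are usually random, however, and the average is available only when the last copy stops. Wang, Blanchet and Glynn (2024), henceforth WBG, therefore compare estimators by their completion time at root mean squared error $\epsilon$. For a multilevel scheme with bias, variance and cost exponents $\alpha,\beta,\gamma$, where $\beta>\gamma$, they bound the completion time of the unbiased randomized multilevel estimator (rMLMC) of Rhee and Glynn (2015) by roughly $\epsilon^{-4\gamma/(\beta+\gamma)}$. For a truncated, biased version they obtain $O(\epsilon^{-\gamma/\alpha})$.

Deciding how far these bounds can be improved raises two difficulties. First, the exponents describe a scheme, and the same problem may admit a better scheme. Second, a lower bound must allow adaptive sampling, random stopping and nonlinear combinations of the processors' results.

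The main contribution of this paper is to find the optimal completion time, over all algorithms on independent processors, for a standard application of multilevel methods: the nested expectation $\mathbb E\,g(\theta)$ with $\theta=\mathbb E[Y\mid X]$. We assume that $Y$ is scalar with sub-Gaussian inner noise, that $\theta$ has a density bounded by a multiple of $(1+x^2)^{-2}$, and that $g$ is nonconstant and Lipschitz. The upper bounds also need a condition on $g$ at infinity. Theorem 1 expresses the unbiased optimum through $\epsilon$, $m$ and the sizes of the frequency bands of $g$, up to a constant factor and an additive $O(\log 2m)$. Theorem 2 evaluates it, and finds the biased optimum, when these sizes follow a power law.

The intuition is as follows. With $t$ inner samples, frequency $\omega$ in the law of $\theta$ is seen with a damping factor of about $e^{-\omega^2/2t}$. Averaging over $m$ processors can undo a damping of $m^{-1/2}$, so in time $T$ the machine reaches frequencies of order $\sqrt{T\log m}$. A biased algorithm drops the higher frequencies, and loses little if the density is smooth. An unbiased algorithm must estimate them, which takes runs longer than $T$. Independent processors with completion time $T$ can do only $O(T)$ such work in total. That part of the problem is therefore solved at the speed of a single processor.

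For $g(x)=\max\{x,0\}$ and $m\asymp\epsilon^{-2}$, we obtain three conclusions. The unbiased completion time can be lowered to order $\epsilon^{-1}/\sqrt{\log(1/\epsilon)}$, below even WBG's bound for their biased estimator. No unbiased algorithm on polynomially many independent processors does better. Biased algorithms are asymptotically faster still, and for analytic densities they need only polylogarithmic time.

Earlier work on nested expectations mainly concerns total cost. This includes multilevel estimators (Bujok et al. 2015; Giles 2015), their unbiased versions (Blanchet and Glynn 2015; arXiv:2612.06986), and extrapolation of the bias (Lemaire and Pagès 2017). Wang and Wang (2022) observe that a lighter level distribution shortens the completion time. For Bernoulli factories, Holtz et al. (2011) relate smoothness to the tail of the running time.

Several of our tools are borrowed. The lower bound follows the sequential information inequality of Wolfowitz (1947), which Mendo (2019) applied to Bernoulli factories. Logarithmic gains of this kind are familiar from deconvolution (Carroll and Hall 1988) and nonsmooth functional estimation (Cai and Low 2011). Our algorithm uses the Poisson estimator (Wagner 1987; Beskos et al. 2006) and averaging under a cost limit (Pathak 1976; Glynn and Heidelberger 1990). It also uses adaptive inner sampling (Broadie et al. 2011; Giles and Haji-Ali 2019), with randomized continuation and inverse-probability weights as in arXiv:2612.50848.

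Section 2 sets up the model and states the main theorem, which Section 3 proves. Section 4 makes the comparison with biased algorithms. Section 5 is a case study, and Section 6 concludes.

## 2 Cost analysis on independent processors

### 2.1 Problem formulation

An *instance* is the law of a pair $(X,Y)$ with $Y$ real. We call $X$ the scenario and write $\theta=\mathbb E[Y\mid X]$. The target is $\mu=\mathbb E\,g(\theta)$, where $g$ is a known, nonconstant Lipschitz function. Fix $K\ge4$ and the probability density
$$w(x)=\tfrac2\pi(1+x^2)^{-2}.$$

**Definition 1.** For $k\in\{0,1,\dots,\infty\}$, the class $\mathcal P_k$ consists of the instances such that:

- $\mathbb E[e^{u(Y-\theta)}\mid X]\le e^{u^2/2}$ for all real $u$;
- $\theta$ has a density $p$, of class $C^k$ if $k\geq1$, with $|p^{(n)}|\le K^{n+1}n!\,w$ for all integers $0\le n\le k$.

Thus $\mathcal P_0$ requires no smoothness, and the densities in $\mathcal P_\infty$ are analytic.

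A *call* returns one inner sample, either from a new independent scenario or from a scenario that the same processor drew earlier. Inner samples are conditionally i.i.d. given their scenario. Processors see the inner samples but not $X$ itself; Section 4.3 relaxes this restriction.

Each of the $m$ processors runs its own program with its own independent random numbers. Processor $i$ chooses its calls adaptively and stops after $\tau_i<\infty$ calls. The output $W$ is any measurable function of all the processors' records. Following WBG, the *completion time* is $\mathbb E\max_i\tau_i$ and the *total cost* is $\mathbb E\sum_i\tau_i$. Arithmetic is free.

An algorithm is *$\epsilon$-accurate* if $\mathbb E(W-\mu)^2\le\epsilon^2$ throughout $\mathcal P_k$, and *unbiased* if $\mathbb EW=\mu$ throughout $\mathcal P_k$. Let $\mathsf T_{\rm b}(\epsilon,m)$ be the infimum, over $\epsilon$-accurate algorithms, of the supremum of the completion time over $\mathcal P_k$. Let $\mathsf T_{\rm u}(\epsilon,m)$ be the same infimum over those that are also unbiased.

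Positive constants $c,C$ may change from line to line. They may depend on $g$ and on the fixed parameters, but never on $\epsilon$, $m$ or the instance. The same holds for the constants in $\asymp$.

### 2.2 Frequency levels

Write $\chi_{[j]}(x)=2^j\chi(2^jx)$. Fix a real even Schwartz function $\varphi$ whose Fourier transform equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Define $\psi$ by $\hat\psi(\xi)=\hat\varphi(\xi)-\hat\varphi(2\xi)$, which is supported on $\frac14\le|\xi|\le1$. The *levels* of $g$ are its Littlewood–Paley pieces
$$g_0=\varphi*g,\qquad g_j=\psi_{[j]}*g\quad(j\ge1).$$
Their partial sums $\varphi_{[J]}*g$ converge uniformly to $g$. Hence $\mu=\sum_j\mu_j$, where $\mu_j=\mathbb E\,g_j(\theta)$. Set
$$b_0=1,\qquad b_j=2^j\int|g_j|\,w\quad(j\ge1).$$

We record some elementary estimates. The weight satisfies
$$w(x+y)\le4(1+y^2)^2w(x),\qquad |w^{(n)}|\le4^nn!\,w.\tag{1}$$
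The second bound is Leibniz's rule applied to $(x+\mathrm i)^{-2}(x-\mathrm i)^{-2}$. Next, suppose that $\hat\chi$ is smooth, supported in $[-1,1]$, and has derivatives of orders $0,\dots,6$ bounded by $M$. Integration by parts and (1) give
$$|\chi(x)|\le CM(1+|x|)^{-6},\qquad |\chi_{[j]}|*w\le CMw\quad(j\ge0).\tag{2}$$
This applies to $\varphi^{(n)}$ and $\psi^{(n)}$ with $M=C2^n$. Since $g_j=\varphi_{[j+1]}*g_j$, it follows that
$$|g_j^{(n)}(x)|\le C2^{(j+2)n}\int|g_j(y)|\,\frac{2^j\,dy}{(1+2^j|x-y|)^{6}}\qquad(j\ge1,\ n\ge0).\tag{3}$$

Our upper bounds use the condition
$$\sup_x|g_j(x)|\le Cb_j\qquad(j\ge1).\tag{G}$$
By (1) and (3), we always have $|g_j(x)|\le Cb_j/w(x)$. So (G) restricts only the behavior at infinity, and it holds for every periodic $g$.

**Example 1.** Let $g(x)=\max\{x,0\}$. For $j\geq 1$ we have $g_j(x)=2^{-j}\Psi(2^jx)$, where $\Psi$ is the Schwartz function with $\Psi''=\psi$. Thus $b_j\asymp2^{-j}$, and (G) holds.

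### 2.3 The optimal unbiased completion time

Define
$$\lambda_j(T)=\min\Big\{1,\frac{e^{4^j/T}}{\sqrt m}\Big\},\qquad T_g(\epsilon,m)=\inf\Big\{T>0:\ \sum_{j\ge0}b_j\lambda_j(T)\le\epsilon\sqrt T\Big\},\tag{4}$$
with $\inf\emptyset=\infty$. The sum is nonincreasing in $T$, so the inequality holds for every $T>T_g$.

**Theorem 1.** *Let $g$ be nonconstant and Lipschitz. Let $0\le k\le\infty$, $m\ge1$ and $0<\epsilon<1$.*

*(a) Every unbiased $\epsilon$-accurate algorithm has completion time at least $c\,T_g(\epsilon,m)$ on the instance in which $\theta$ has density $w$ and the inner noise is standard normal. In particular, $\mathsf T_{\rm u}\ge c\,T_g$.*

*(b) If (G) holds, then $\mathsf T_{\rm u}\le C(T_g+\log 2m)$. This bound is attained by an average of $m$ i.i.d. unbiased outputs.*

Formula (4) distinguishes three ranges of levels. Those with $4^j\le T$ receive the full benefit of $m$ processors. Those with $4^j\ge\frac12T\log m$ receive none. The levels in between receive a partial benefit, which produces the logarithmic factors in Section 4.

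## 3 Analysis of unbiased algorithms

### 3.1 The lower bound

We begin with a standard consequence of independence.

**Lemma 1.** *If $\tau_1,\dots,\tau_m$ are independent nonnegative integer random variables and $\bar T=\mathbb E\max_i\tau_i<\infty$, then*
$$\sum_{i=1}^m\ \sum_{t\in\mathbb N,\ t>2\bar T}\mathbb P(\tau_i\ge t)\le2\bar T.$$

*Proof.* For $t>2\bar T$, Markov's inequality gives $\prod_i\mathbb P(\tau_i<t)\ge\frac12$. Hence
$$\mathbb P(\max_i\tau_i\ge t)\ge\sum_i\mathbb P(\tau_i\ge t)\prod_{i'\ne i}\mathbb P(\tau_{i'}<t)\ge\tfrac12\sum_i\mathbb P(\tau_i\ge t).$$
Sum over $t$. ∎

Next we construct perturbations of $w$ that short runs can hardly detect. For $j\ge1$, let
$$\nu_j=2^j\,\psi_{[j]}*(w\operatorname{sgn}g_j).$$
Since $g$ is nonconstant, some $\varphi_{[J_0]}*g$ takes different values at two points $x_1,x_2$. Let $\nu_0$ be the multiple of $\varphi_{[J_0]}(\cdot-x_1)-\varphi_{[J_0]}(\cdot-x_2)$ with $\int g\nu_0=1$. By the evenness of $\psi$ and by (2), there is a constant $B\geq1$ such that, for all $j,n\ge0$,
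$$\int\nu_j=0,\qquad\int g\nu_j=b_j,\qquad|\nu_j^{(n)}|\le(B2^j)^{n+1}w.\tag{5}$$

For a finite sum $\nu=\sum_ja_j\nu_j$ with $a_j\ge0$ and $|\nu|\le w/2$, let $Q_\nu$ be the instance with density $w+\nu$ and standard normal inner noise. By (1),
$$Q_\nu\in\mathcal P_k\quad\text{whenever}\quad|\nu^{(n)}|\le\tfrac12n!\,w\ \text{ for all }n\le k.\tag{6}$$

**Lemma 2.** *Fix $t\ge1$ and any values of the first $t-1$ inner samples of a scenario. The Kullback–Leibler divergence of the conditional law of the $t$-th sample under $Q_0$ from its conditional law under $Q_\nu$ is at most*
$$C\Big(\sum_ja_j\frac{4^j}{t}e^{-4^j/(64t)}\Big)^2.$$

*Proof.* Let $\Gamma_t$ be the $N(0,1/t)$ density and $\bar Y_t$ the mean of the first $t$ samples. The likelihood ratio of these samples is $1+S_t$, where $S_0=0$ and
$$S_t=F_t(\bar Y_t),\qquad F_t=\frac{\Gamma_t*\nu}{\Gamma_t*w},\qquad|S_t|\le\tfrac12.$$
The conditional likelihood ratio is $1+u$, where $u=(S_t-S_{t-1})/(1+S_{t-1})\ge-\frac23$. Under $Q_0$, the conditional mean of $u$ is zero. Since $-\log(1+u)\le-u+2u^2$ for $u\ge-\frac23$, the divergence is at most
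$$8\operatorname{Var}(S_t\mid Y_1,\dots,Y_{t-1})\le\frac{8\|F_t'\|_\infty^2}{t^2}\Big(1+\operatorname{Var}(\theta\mid Y_1,\dots,Y_{t-1})\Big).$$

The last variance is uniformly bounded. For $t=1$ it is the variance of $w$. For $t\ge2$, writing $y=\bar Y_{t-1}$ and using (1), it is at most
$$\frac{\int x^2\,\Gamma_{t-1}(x)w(y+x)\,dx}{\int\Gamma_{t-1}(x)w(y+x)\,dx}\le C.$$

Again by (1), we have $cw\le\Gamma_t*w\le Cw$ and $|(\Gamma_t*w)'|\le4\,\Gamma_t*w$. By the quotient rule, it remains to show that
$$|\Gamma_t*\nu_j|+|(\Gamma_t*\nu_j)'|\le C4^je^{-4^j/(64t)}w.\tag{7}$$
For $j=0$ this follows from (5). For $j\ge1$, put $v=4^j/t$. Then $\Gamma_t*\psi_{[j]}=\chi_{[j]}$, where $\hat\chi(\xi)=\hat\psi(\xi)e^{-v\xi^2/2}$. On the support of $\hat\psi$, the derivatives of $\hat\chi$ up to order six are bounded by
$$C(1+v)^6e^{-v/32}\le Ce^{-v/64}.$$
Applying (2) to $\chi$ and $\chi'$ proves (7). ∎

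*Proof of Theorem 1(a).* Let $\bar T$ be the completion time under $Q_0$. We may assume that it is finite. It is positive, because an algorithm that makes no calls cannot be unbiased. Put $T=256\bar T$, fix $J$, and take
$$\nu=\eta\sum_{j\le J}\lambda_j(T)\nu_j.$$
By (5), (6) and the inequality $x^n\le n!\,e^x$, we have $Q_\nu\in\mathcal P_\infty$ for all small $\eta>0$. The targets under $Q_\nu$ and $Q_0$ differ by $\Delta=\eta\sum_{j\le J}b_j\lambda_j(T)$.

The sums $\sum_j(4^j/t)e^{-4^j/(128t)}$ are bounded uniformly in $t$. Lemma 2 therefore gives two bounds on the divergence contributed by a call that returns the $t$-th sample of its scenario.

- It is always at most $C\eta^2$, since $\lambda_j\le1$.
- If $t\le2\bar T$, it is at most $C\eta^2/m$, since then $\lambda_j(T)\le e^{4^j/(128t)}/\sqrt m$.

Under $Q_0$, the expected number of calls is at most $m\bar T$. A call with $t>2\bar T$ has position greater than $2\bar T$ in its processor's sequence of calls. By Lemma 1, the expected number of such calls is at most $2\bar T$.

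Let $\mathbb P_0$ and $\mathbb P_\nu$ be the laws of the complete records, including the internal random numbers. The choice of a call and the decision to stop contribute no divergence. The chain rule, applied to finite horizons and then passed to the limit, gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\nu)\le C\eta^2\bar T.$$

Let $\mu^\circ$ be the target under $Q_0$. Unbiasedness and the Cauchy–Schwarz inequality give
$$\Delta^2\le\int\big(\sqrt{d\mathbb P_\nu}-\sqrt{d\mathbb P_0}\big)^2\cdot2\big(\mathbb E_0(W-\mu^\circ)^2+\mathbb E_\nu(W-\mu^\circ)^2\big).$$
The first factor is at most the divergence, so $\Delta^2\le C\eta^2\bar T(4\epsilon^2+2\Delta^2)$. Divide by $\eta^2$, let $\eta\to0$, and then let $J\to\infty$. This yields
$$\sum_jb_j\lambda_j(256\bar T)\le C\epsilon\sqrt{\bar T}.$$
By monotonicity, $T_g\le\max\{256,C^2\}\,\bar T$. ∎

Unbiasedness is what allows $\eta$ to tend to zero. This is why the smoothness index $k$ does not enter the bound.

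### 3.2 An algorithm that attains the bound

The construction has three steps. We estimate $g_j(\theta)$ for one scenario, decide which scenarios deserve that effort, and schedule the work so that the slowest processor is not late.

The first step is a form of the Poisson estimator.

**Lemma 3.** *Let $h$ be a smooth real function with $\|h^{(n)}\|_\infty\le M\omega^n$ for all $n\ge1$ and some $M,\omega$. Fix $z\in\mathbb R$ and $\kappa>0$. Let $Y_1,Y_2,\dots$ be i.i.d. with mean $\theta$ and $s^2=\mathbb E(Y_1-z)^2<\infty$. Let $N$ be an independent Poisson variable with mean $\kappa$. Write $e_n$ for the $n$-th elementary symmetric polynomial in $(Y_i-z)/\kappa$, $i\le N$. Then $H=\sum_{n=0}^Nh^{(n)}(z)e_n$ satisfies*
$$\mathbb EH=h(\theta),\qquad\mathbb EH^2=\sum_{n\ge0}\frac{(s^2/\kappa)^n}{n!}h^{(n)}(\theta)^2.$$

*Proof.* We have $\sum_nu^ne_n=\prod_{i\le N}(1+u(Y_i-z)/\kappa)$. The Poisson generating function gives
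$$\sum_{n,n'}u^nv^{n'}\mathbb E[e_ne_{n'}]=\exp\{(u+v)(\theta-z)+uv\,s^2/\kappa\}.$$
Comparing coefficients, $\mathbb Ee_n=(\theta-z)^n/n!$ and
$$\mathbb E[e_ne_{n'}]=\sum_{i\le\min(n,n')}\frac{(s^2/\kappa)^i}{i!}\,\frac{(\theta-z)^{n-i}}{(n-i)!}\,\frac{(\theta-z)^{n'-i}}{(n'-i)!}.$$
Both claims follow by summing the Taylor series of $h^{(i)}$ about $z$. The same generating function, with $|Y_i-z|$ in place of $Y_i-z$ and $u=v=\omega$, shows that all sums converge absolutely. ∎

For the second step, ignore levels with $b_j=0$, since they vanish. Fix $j\ge1$ and an integer depth $\ell$ with $j/2\le\ell\le j$. Put
$$a=\int|g_j|\,w=2^{-j}b_j,\qquad G_i(x)=\int|g_j(y)|\,\frac{2^i\,dy}{(1+2^i|x-y|)^6}\quad(0\le i\le j).$$

**Algorithm 1: one job at level $j$ and depth $\ell$.**

1. Take a new scenario and draw $U$ uniformly from $(0,1)$.
2. For $i=0,\dots,\ell$, let $\hat\theta_i$ be the mean of $4^i$ new inner samples, and set $q_i=3^{\ell-i}G_i(\hat\theta_i)/(4^\ell a)$. If $U>q_i$, stop and return $Z=0$.
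3. Let $z$ be the mean of $64\cdot4^\ell$ new inner samples. From further samples, compute $H$ as in Lemma 3, with $h=g_j$ and $\kappa=4^\ell$.
4. Return $Z=H/q$, where $q=\min\{1,q_0,\dots,q_\ell\}$.

For $j=0$, take $\ell=0$, omit step 2, and set $q=1$.

**Lemma 4.** *Under (G), on every instance in $\mathcal P_0$,*
$$\mathbb EZ=\mu_j,\qquad\mathbb EZ^2\le Cb_j^2\exp(17\cdot4^{j-\ell}).$$
*The job makes at most $C$ calls in expectation. It always makes at most $66\cdot4^\ell+N$ calls, where $N$ is Poisson with mean $4^\ell$.*

*Proof.* Let $j\ge1$. The definition of $G_i$ shows that $2^{-i}G_i$ is nonincreasing in $i$, and that
$$G_i(x')\le(1+2^i|x-x'|)^6G_i(x).$$
By (1) and (G), we also have $\mathbb EG_i(\theta)\le Ca$ and $\sup G_i\le Cb_j$. Given $X$, the variable $2^i(\hat\theta_i-\theta)$ is sub-Gaussian with parameter one. Hence
$$\mathbb E[G_i(\hat\theta_i)\mid X]\le CG_i(\theta),\qquad\mathbb E[G_i(\hat\theta_i)^{-1}\mid X]\le C/G_i(\theta).\tag{8}$$

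*Cost.* The stage after test $i$ is reached with probability at most $\mathbb Eq_i\le C3^{\ell-i}4^{-\ell}$. Its expected length is at most $C4^i$. The expected cost is thus at most $1+C\sum_{i\le\ell}(3/4)^{\ell-i}\le C$. Adding the lengths of all stages gives the pathwise bound.

*Moments.* Imagine all samples drawn in advance. Given the samples, the job passes step 2 with probability $q$. Moreover, $q$ and $H$ are independent given $X$. Therefore
$$\mathbb E[Z\mid X]=g_j(\theta),\qquad \mathbb E[Z^2\mid X]=\mathbb E[q^{-1}\mid X]\,\mathbb E[H^2\mid X].$$
From $q^{-1}\le1+\sum_iq_i^{-1}$, (8) and $G_i\ge2^{i-\ell}G_\ell$, we get
$$\mathbb E[q^{-1}\mid X]\le1+\frac{C4^\ell a}{G_\ell(\theta)}\sum_{i\le\ell}(2/3)^{\ell-i}\le1+\frac{C4^\ell a}{G_\ell(\theta)}.$$
In Lemma 3 we have $s^2\le1+(z-\theta)^2$. Together with (3), this gives
$$\mathbb E[H^2\mid X,z]\le CG_j(\theta)^2\exp\{16\cdot4^{j-\ell}(1+(z-\theta)^2)\}.$$
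Sub-Gaussianity implies $\mathbb E[\exp\{16\cdot4^\ell(z-\theta)^2\}\mid X]\le\sqrt2$. Using $j-\ell\le\ell$ and $G_j\le2^{j-\ell}G_\ell$, we conclude that
$$\mathbb EZ^2\le Ce^{17\cdot4^{j-\ell}}\,\mathbb E\big[G_\ell(\theta)^2+4^\ell a\,G_\ell(\theta)\big]\le Ce^{17\cdot4^{j-\ell}}b_j^2.$$

For $j=0$, we have $|g_0(x)|\le C(1+|x|)$, and $|g_0^{(n)}|=|\varphi^{(n-1)}*g'|\le C2^n$ for $n\ge1$. The same use of Lemma 3 gives $\mathbb EZ^2\le C\,\mathbb E(1+\theta^2)\le C$. ∎

If every processor ran a fixed number of jobs, some processor could receive many long ones. The third step prevents this with a deadline. The unbiasedness in the next lemma goes back to Pathak (1976); we also need a variance bound.

**Lemma 5.** *Let $(Z_i,D_i)$ be i.i.d. pairs with $\operatorname{Var}Z_i=v<\infty$, $0\le D_i\le T_0$ and $\mathbb ED_i\le d$. Put $n=\lceil T_0/d\rceil$. Let $R$ be the largest $i\le n$ with $D_1+\dots+D_i\le4T_0$. Then $R^{-1}\sum_{i\le R}Z_i$ has mean $\mathbb EZ_1$ and variance at most $2vd/T_0$.*

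*Proof.* Assume $\mathbb EZ_1=0$. Write $\Sigma_i=D_1+\dots+D_i$ and $M_i=(Z_1+\dots+Z_i)/i$. Then
$$M_R=M_n+\sum_{i=1}^{n-1}\frac{M_{i+1}-Z_{i+1}}{i}\,\mathbf 1\{\Sigma_{i+1}>4T_0\}.$$
Let $\mathcal G_i$ be generated by the unordered collection of the first $i$ pairs and by all later pairs. Then $\mathbb E[Z_{i+1}\mid\mathcal G_{i+1}]=M_{i+1}$, and $\Sigma_{i+1}$ is $\mathcal G_{i+1}$-measurable. The terms above are thus reverse martingale differences, so they are centered and orthogonal.

The $i$-th summand has second moment at most
$$i^{-2}\,\mathbb E[Z_{i+1}^2;\ \Sigma_{i+1}>4T_0]\le i^{-2}v\,\mathbb P(\Sigma_i>3T_0).$$
When the partial sums first exceed $T_0$, they are at most $2T_0$. By the strong Markov property and Markov's inequality,
$$\mathbb P(\Sigma_i>3T_0)\le\mathbb P(\Sigma_i>T_0)^2\le(id/T_0)^2.$$
The variance is therefore at most $v/n+(n-1)vd^2/T_0^2\le2vd/T_0$. ∎

**Proposition 1.** *Assume (G). Let $T\ge\max\{1,\log m\}$, and let $S$ be a set of levels with $2^j\le T$ for all $j\in S$. On $\mathcal P_0$, some average of $m$ i.i.d. processor outputs is unbiased for $\sum_{j\in S}\mu_j$, has completion time at most $CT$, and has variance at most*
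$$\frac{C}{mT}\Big(\sum_{j\in S}b_je^{4^j/T}\Big)^2.$$

*Proof.* Choose $\ell^*$ with $17T\le4^{\ell^*}<68T$. At level $j$, use depth $\ell=\min\{j,\ell^*\}$. Then $j\le2\ell$ and $17\cdot4^{j-\ell}\le17+4^j/T$. By Lemma 4, the second moment is at most $Cv_j^2$, where $v_j=b_je^{4^j/T}$.

A *mixed job* selects $j\in S$ with probability proportional to $v_j$, runs Algorithm 1, and divides the result by that probability. Its mean is $\sum_{j\in S}\mu_j$, and its second moment is at most $C(\sum_{j\in S}v_j)^2$. Its number of calls $\tau$ has mean at most a constant $d\ge1$. With $T_0=5000T$, the pathwise bound in Lemma 4 gives
$$\mathbb E(\tau-T_0)_+\le\mathbb Ee^{N-512T}\le e^{68(e-1)T-512T}\le1/m.$$

Each processor runs mixed jobs and applies Lemma 5 with $D=\min\{\tau,T_0\}$. It stops after $n\le CT$ jobs, or earlier if the sum of the $D$'s exceeds $4T_0$. Its running time is at most $5T_0$ plus the sum of its excesses $(\tau-T_0)_+$. Summing the excesses over all processors bounds the completion time by $5T_0+n\le CT$. Lemma 5 and averaging over processors give the mean and variance. ∎

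*Proof of Theorem 1(b).* Assume $T_g<\infty$, and set
$$T=\max\{2T_g,1,\log m\},\qquad S=\{j\geq0:e^{4^j/T}<\sqrt m\}.$$
For $j\in S$ we have $4^j\le T\log m\le T^2$. By Proposition 1 and (4), we can estimate $\sum_{j\in S}\mu_j$ without bias, with variance at most $C\epsilon^2$ and completion time at most $CT$.

For the remaining levels, form a mixed job with depth $\ell=j$ and selection probabilities proportional to $b_j$. Its expected cost is at most $C$. By Lemma 4 and (4), its second moment is at most
$$C\Big(\sum_{j\notin S}b_j\Big)^2\le C\epsilon^2T.$$
Each processor runs an independent Poisson number of these jobs, with mean $T/m$, and adds $m/T$ times their sum to its output. After averaging, this contribution has mean $\sum_{j\notin S}\mu_j$ and variance at most $C\epsilon^2$. Its expected cost, summed over all processors, is at most $CT$.

Repeating the whole program a constant number of times on each processor reduces the variance to $\epsilon^2$. ∎

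## 4 Comparison with biased algorithms

### 4.1 Optimal rates

We now assume that
$$\text{(G) holds and}\quad b_j\asymp2^{-(r-1)j}\quad\text{for some }r>1.\tag{9}$$
Example 1 has $r=2$. Write $L=\log(1/\epsilon)$.

**Theorem 2.** *Assume (9) and fix $A\ge1$. The following hold for all sufficiently small $\epsilon$.*

*(a) For $1\le m\le\epsilon^{-A}$ and every $0\le k\le\infty$,*
$$\mathsf T_{\rm u}(\epsilon,m)\asymp\frac1{m\epsilon^2}+\frac{\epsilon^{-2/r}}{L^{1-1/r}}.$$

*(b) For $1\le m\le A\epsilon^{-2}$,*
$$\mathsf T_{\rm b}(\epsilon,m)\asymp\frac1{m\epsilon^2}+\begin{cases}\epsilon^{-2/(r+k)}/L,&k<\infty,\\[2pt] L^2/\log L,&k=\infty.\end{cases}$$

*Proof.* Fix $A_0\ge1$ with $1/A_0<(r-1)\log2$. Since $4^j/j$ increases for $j\ge1$,
$$T\ge A_0\frac{4^J}{J}\quad\Longrightarrow\quad\sum_{j\le J}b_je^{4^j/T}\le e+\sum_{j\ge1}b_je^{j/A_0}\le C.\tag{10}$$

*Part (a).* Put $T_1=\epsilon^{-2/r}L^{1/r-1}$, so that $(T_1L)^{-(r-1)/2}=\epsilon\sqrt{T_1}$. Since $\log 2m=o(T_1)$, Theorem 1 reduces the claim to evaluating $T_g$.

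Suppose that $T$ satisfies the inequality in (4). The term $j=0$ gives $T\ge1/(m\epsilon^2)$. The least $j\ge1$ with $4^j\ge ATL$ has $\lambda_j(T)=1$, so
$$\epsilon\sqrt T\ge c\max\{1,TL\}^{-(r-1)/2}.$$
For small $\epsilon$, this forces $TL\ge1$ and then $T\ge cT_1$.

Conversely, choose $J$ with $4^J\asymp T_1L$. Then $J\asymp L$ and $4^J/J\asymp T_1$. For $T\ge A_04^J/J$, (10) gives
$$\sum_jb_j\lambda_j(T)\le\frac C{\sqrt m}+C2^{-(r-1)J}\le\frac C{\sqrt m}+C\epsilon\sqrt{T_1}.$$
Hence $T_g\le C(1/(m\epsilon^2)+T_1)$.

*Part (b), upper bound.* We first bound $\mu_j$. Define $\chi$ by $\hat\chi(\xi)=\hat\varphi(\xi)-\hat\varphi(8\xi)$. For $j\ge1$ we have $g_j=\chi_{[j+1]}*g_j$, and so
$$\mu_j=\int g_j\cdot(\chi_{[j+1]}*p).$$
The function $\chi$ is the $n$-th derivative of the function with Fourier transform $\hat\chi(\xi)/(\mathrm i\xi)^n$. Because $\hat\chi$ vanishes for $|\xi|\le1/16$, (2) applies to that function with $M=C32^n$. Moving $n\le k$ derivatives onto $p$ gives
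$$|\mu_j|\le C2^{-rj}(16K2^{-j})^nn!.$$
Take $n=k$ if $k<\infty$, and $n=\lfloor2^j/(16eK)\rfloor$ otherwise. The resulting bounds are $C2^{-(r+k)j}$ and $C2^{-rj}e^{-c2^j}$. We can therefore choose $J$ such that
$$2^J\asymp\begin{cases}\epsilon^{-1/(r+k)},&k<\infty,\\ L,&k=\infty,\end{cases}\tag{11}$$
and
$$|\mu_j|\le\tfrac12\epsilon\,2^{-r(j-J)}\qquad(j>J).\tag{12}$$

For any $J$ satisfying (11), the claimed rate has order $1/(m\epsilon^2)+4^J/J$. Let $T$ be a large constant multiple of this quantity. Then $T\ge\max\{2^J,\log m\}$, so Proposition 1 applies with $S=\{0,\dots,J\}$. By (10), the variance is at most $\epsilon^2/2$. By (12), the bias is at most $\epsilon/2$.

*Part (b), lower bound.* Take an $\epsilon$-accurate algorithm with finite completion time $\bar T$ under $Q_0$, and put $t_0=4\bar T$. Let $\nu=(8\epsilon/b_j)\nu_j$, and suppose that $Q_\nu\in\mathcal P_k$. The two targets differ by $8\epsilon$.

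Consider the event that all processors stop within $t_0$ calls and $|W-\mu^\circ|<4\epsilon$. Its probability is at least $1-\frac14-\frac1{16}$ under $Q_0$, and at most $\frac1{16}$ under $Q_\nu$. It is determined by the records truncated after $t_0$ calls per processor. By Pinsker's inequality, the divergence between these truncated records is at least $c$. Lemma 2 and the inequality $x^2e^{-x/32}\le Ce^{-x/64}$ now give
$$c\le mt_0\,\frac{\epsilon^2}{b_j^2}\,e^{-4^j/(64t_0)}.\tag{13}$$

By (5) and (6), the level $j$ is admissible if
$$\frac{8\epsilon}{b_j}(B2^j)^{n+1}\le\frac{n!}2\qquad\text{for all }n\le k.$$
For small $\epsilon$, this holds at $j=0$, so (13) gives $t_0\ge c/(m\epsilon^2)$. It also holds if $k<\infty$ and $\epsilon2^{(r+k)j}\le c$, or if $k=\infty$ and $B2^j\le L/2$. Thus some level $J$ satisfying (11) is admissible.

If $t_0\le4^J/(128rJ)$, then $m\epsilon^2\le A$ makes the right side of (13) at this level at most $C4^{rJ}e^{-2rJ}$. This tends to zero, a contradiction. Hence $t_0\ge c4^J/J$. ∎

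In the range $m\le A\epsilon^{-2}$, unbiased algorithms are therefore within a constant factor of the best biased ones exactly when
$$m=O\big(\epsilon^{-2+2/r}L^{1-1/r}\big).$$
The short completion times need no extra total cost. In either part of Theorem 2, choose $m$ to balance the two terms. The total cost is at most $m$ times the completion time, and is therefore $O(\epsilon^{-2})$.

### 4.2 One shared random integer

The unbiased lower bound relies on Lemma 1, and hence on independence. This assumption cannot be dropped, as we see by applying the randomization of Rhee and Glynn (2015) to all processors at once.

**Proposition 2.** *In the setting of Theorem 2(b), suppose that the processors may read one common random integer before they start. Then an unbiased $\epsilon$-accurate algorithm attains the rate in Theorem 2(b).*

*Proof.* Take $J$ as in (11) and (12), and estimate $\sum_{j\le J}\mu_j$ as before. Let the common integer equal $j>J$ with probability $\pi_j=2^{-(r+1)(j-J)}$, and equal $0$ with the remaining probability. If it equals $j>J$, compute $\hat\mu_j$ from Proposition 1 with $S=\{j\}$ and
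$$T_j=A_0\frac{4^j}{j}+\frac1{j^2\pi_jm\epsilon^2},$$
and add $\hat\mu_j/\pi_j$ to the output.

The result is unbiased. By (12), the added term has second moment at most
$$\sum_{j>J}\frac{\mu_j^2+\operatorname{Var}\hat\mu_j}{\pi_j}\le C\epsilon^2\sum_{j>J}\Big(2^{-(r-1)(j-J)}+j^2b_j^2e^{2j/A_0}\Big)\le C\epsilon^2.$$
The added completion time is at most $C\sum_{j>J}\pi_jT_j\le C(4^J/J+1/(m\epsilon^2))$. Rescale $\epsilon$ by a constant. ∎

### 4.3 Remarks on practical implementation and further extensions

- **Visible scenarios.** The lower bounds on $\mathsf T_{\rm u}$ and $\mathsf T_{\rm b}$ remain valid if $X$ is observed and uniform on $[0,1)$, provided no regularity of $x\mapsto\mathbb E[Y\mid X=x]$ is assumed.

  To see this, let $F$ be the distribution function of $p$. Take Gaussian noise and $\theta=F^{-1}(\{MX+\sigma_{\lfloor MX\rfloor}\})$, where $M$ is an integer, braces denote the fractional part, and the $\sigma_i$ are i.i.d. uniform. For each fixed $\sigma$, the variable $\theta$ has density $p$. Averaged over $\sigma$, the run can be coupled with one in which $X$ is independent of $\theta$, until two scenarios share a value of $\lfloor MX\rfloor$. If the worst-case completion time is $\bar T$, the runs differ with probability at most $\bar T/n+(mn)^2/M$, for every $n$.

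  Let $M\to\infty$. The error and time bounds pass to the limit by Fatou's lemma, and unbiasedness passes by uniform integrability. We obtain an algorithm in the model of Section 2.1 for the instances with Gaussian noise, which are the only ones our lower bounds use.

- **Knowledge of the parameters.** The algorithm of Theorem 1(b) needs $g$, the noise scale and a bound on the density, but no smoothness information. The biased algorithm needs bounds on the derivatives of $p$ to choose $J$. The tuning advantage that WBG attribute to unbiased methods thus partly remains.

- **Arithmetic.** Algorithm 1 evaluates convolutions and high derivatives, and we have not optimized its constants. The results count simulator calls and make no claim about practical speed when calls are cheap.

- **Cases not treated.** We do not treat vector-valued $Y$, processors that share scenarios, or quantiles of the slowest running time. The bounds of Theorem 1 need not match when $\log m$ is much larger than $T_g$.

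## 5 Expected excess loss: a case study

Let $g(x)=\max\{x,0\}$. The antithetic multilevel scheme for this problem has $\alpha=1$, $\beta=3/2$ and $\gamma=1$ (Bujok et al. 2015; Giles 2015). The table compares the resulting bounds with Theorem 2, for $m\asymp\epsilon^{-2}$ and arbitrary fixed $\delta>0$.

| Algorithm | Unbiased | Completion time |
|---|---|---|
| rMLMC (WBG, Proposition 2) | yes | $O(\epsilon^{-8/5-\delta})$ |
| rMLMC with a lighter level distribution | yes | $O(\epsilon^{-4/3-\delta})$ |
| Truncated rMLMC (WBG, Proposition 3) | no | $O(\epsilon^{-1})$ |
| Best unbiased algorithm, every $k$ | yes | $\Theta(\epsilon^{-1}/\sqrt L)$ |
| Best algorithm, $k<\infty$ | no | $\Theta(\epsilon^{-2/(2+k)}/L)$ |
| Best algorithm, $k=\infty$ | no | $\Theta(L^2/\log L)$ |

The second row follows the suggestion of Wang and Wang (2022). It uses level probabilities that decay slightly more slowly than $2^{-\beta l}$, together with the moment bound in WBG's Theorem 2.

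Unbiased estimation has linear speedup until $m$ reaches order $\epsilon^{-1}\sqrt L$. Beyond that point, no polynomial number of independent processors improves the order of its completion time. For analytic densities, biased estimation keeps its linear speedup until $m$ reaches order $\epsilon^{-2}L^{-2}\log L$.

## 6 Discussion

For the nested expectations studied here, the unbiased completion-time bound of WBG can be improved by a power of $\epsilon$, and formula (4) gives the limit of any further improvement. The limit comes from asking for unbiasedness and independence together. Under the assumptions of Theorem 2(b), giving up either requirement yields the biased optimum.

Lemmas 1 and 5 do not depend on the nested structure. They could give similar results for other simulation problems in which the information in a short run can be bounded. Vector-valued conditional expectations are a natural next case.
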